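# A short proof of asymptotic normality for weak Markov-switching AR(1) models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the moment estimator of a Markov-switching AR(1) model with uncorrelated, strongly mixing errors is asymptotically normal, a theorem of Boubacar Maïnassara, Bra and Rabehasaina. One covariance bound and one variance identity reduce it to the central limit theorem for martingale differences. The same bound proves the consistency of their estimator of the asymptotic covariance matrix. We also show that their rank condition cannot hold in the unrestricted model with two or more regimes, and we therefore state the results so that they cover smooth submodels as well.

*Keywords:* Weak AR models, Markov-switching models, Method of moments, Asymptotic normality, Martingale approximation, Long-run variance.

## 1. Introduction

Markov-switching autoregressions describe series whose persistence and volatility change with an unobserved regime. They became standard after Hamilton (1989). Their likelihood theory was developed by Francq and Roussignol (1998) and Douc et al. (2004), among others, for independent errors.

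Errors that are only uncorrelated allow for effects such as conditional heteroscedasticity. For such errors, Francq and Zakoïan (1998) studied least squares in ARMA models, and Boubacar Maïnassara and Rabehasaina (2020) added observed regimes. Boubacar Maïnassara, Bra and Rabehasaina (2025), hereafter BBR, treated hidden regimes in the first-order model, which they call the weak ARHMC(1) model. Their main result, Theorem 3 of BBR, is the asymptotic normality of an estimator that matches finitely many autocovariances. Boubacar Maïnassara et al. (2026) consider the extension to higher orders.

The difficulty is that the observed process is not assumed to be mixing. BBR follow the scheme of Francq and Zakoïan (1998). They split a fourfold series into eight parts to show that the limiting variance exists. They then truncate the process, apply a central limit theorem for mixing sequences, bound the remainder uniformly, and take a double limit. One could instead verify the hypotheses of the theorem of Ibragimov (1962) on functions of mixing sequences, or of the projective criterion of Dedecker and Rio (2000), but this moves the limiting argument into the cited theorem.

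This paper makes two simplifications. The first is a direct proof of asymptotic normality from two short lemmas. Lemma 1 bounds the covariance between the past and a product of future observations. Lemma 2 writes the partial sums as a martingale plus a telescoping term, and computes the variance of the martingale. No blocks, no approximating process and no limit theorem for mixing sequences are needed.

The second concerns the estimation of the covariance matrix, for which BBR use nine lemmas. The longest of them bounds eighth-order covariance sums uniformly in the lags. We show that a bound growing linearly with the lag is enough, and Lemma 1 gives that bound at once.

The martingale decomposition is due to Gordin (1969). For its $L^1$ form see Gordin (1973), Esseen and Janson (1985) and the survey by Peligrad (2010). The statement of Lemma 2 is a special case of the theorem of Dedecker and Rio (2000). What we offer is its short proof, which replaces the square by the loss function of Huber (1964). The separation of a covariance into a noise part and a chain part already appears in BBR, as does the use of the implicit function theorem.

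Sections 2 and 3 describe the model and the estimator. Section 4 states the main theorem and examines its rank condition, and Section 5 treats the covariance matrix. Section 6 concludes, and Section 7 contains all proofs. Theorems 1 to 4 are numbered as in BBR.

## 2. Model and assumptions

Let $(\Delta_t)_{t\in\mathbb Z}$ be a Markov chain on $\mathcal S=\{1,\dots,K\}$ with transition matrix $P=(p_{ij})$ and invariant law $\pi$, written as a column. The model is

$$X_t=a(\Delta_t)X_{t-1}+f(\Delta_t)\eta_t,\qquad t\in\mathbb Z, \tag{2.1}$$

where the $\eta_t$ are centred, uncorrelated and of variance one. Put $A=\operatorname{diag}(a(s))$ and $V=\operatorname{diag}(f(s)^2)$. A prime denotes transposition, $\operatorname{spr}$ the spectral radius, and $|\cdot|$ the Euclidean or Frobenius norm.

In the *full model*, the parameter $\theta$ lists the $a(s)$, the $p_{ij}$ with $j<K$, and the $f(s)$. It has dimension $d=K^2+K$, and ranges over the open set $\Theta$ on which all transition probabilities are positive and $\operatorname{spr}(A^2P')<1$. We also allow *submodels*, in which $(a,P,f)$ satisfies these constraints and is a $C^2$ function of $\theta$ in an open set $\Theta\subset\mathbb R^d$. The true value is $\theta_0\in\Theta$.

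Let $\alpha(m)$ be the supremum of $|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|$ over $E\in\sigma(\eta_s:s\le0)$ and $F\in\sigma(\eta_s:s\ge m)$. Fix $\nu>0$. We use the following assumptions, where $q$ is a positive integer.

- $(\mathbf H_1)$ The processes $(\Delta_t)$ and $(\eta_t)$ are strictly stationary and independent of each other, and $(\eta_t)$ is ergodic.
- $(\mathbf H_2)$ $\sum_{m\ge1}\alpha(m)^{\nu/(2+\nu)}<\infty$.
- $(\mathbf H_3(q))$ $\operatorname{spr}(A^{2q}P')<1$ at $\theta_0$, and $\mathbb E|\eta_0|^{q(2+\nu)}<\infty$.

**Remark 1.** Assumptions $(\mathbf A_1)$–$(\mathbf A_6)$ of BBR imply $(\mathbf H_1)$, $(\mathbf H_2)$ and $(\mathbf H_3(2))$. Their $(\mathbf A_2)$ bounds $\operatorname{spr}(A^\beta P')$ for all $\beta\le\max\{8,4+2\nu\}$, whereas our main theorem needs only $\beta=4$. The condition $\mathbb E|\eta_0|^{8+4\nu}<\infty$, which they add for their Theorem 4, then gives $(\mathbf H_3(4))$.

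Summing over the paths of the chain gives the formula of Francq and Gautier (2004): for functions $g_0,\dots,g_m$ on $\mathcal S$,

$$\mathbb E[g_m(\Delta_m)\cdots g_0(\Delta_0)]=\mathbf 1'\operatorname{diag}(g_m)P'\cdots\operatorname{diag}(g_1)P'\operatorname{diag}(g_0)\,\pi. \tag{2.2}$$

Let $w_{t,i}=a(\Delta_t)\cdots a(\Delta_{t-i+1})f(\Delta_{t-i})$, with $w_{t,0}=f(\Delta_t)$. By (2.2), $\mathbb Ew_{t,i}^{2q}=\mathbf 1'(A^{2q}P')^iV^q\pi$. Hence, whenever $\operatorname{spr}(A^{2q}P')<1$,

$$\|w_{t,i}\|_{2q}\le C\rho^i\quad\text{for some }C<\infty\text{ and }\rho\in(0,1). \tag{2.3}$$

The case $q=1$ shows that, under $(\mathbf H_1)$,

$$X_t=\sum_{i\ge0}w_{t,i}\,\eta_{t-i} \tag{2.4}$$

converges absolutely, almost surely and in $L^2$. This is the stationary solution of (2.1) studied by BBR.

Since $P$ has positive entries, the chain is mixing. The product of a mixing system and an ergodic one is ergodic (Einsiedler and Ward, 2011, Theorem 2.36), so the pair $(\Delta_t,\eta_t)$ is ergodic.

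## 3. Estimation of the model parameters

The estimator is based on the following formula.

**Theorem 1.** *Under $(\mathbf H_1)$, for every $k\ge0$ we have $\mathbb E(X_0X_k)=\psi_k(\theta_0)$, where*

$$\psi_k(\theta)=\mathbf 1'(AP')^k(I_K-A^2P')^{-1}V\pi$$

*and $A,P,V,\pi$ are evaluated at $\theta$.*

The proof is given in Section 7.1.

Fix $N\ge1$. Let $\Psi=(\psi_1,\dots,\psi_N)'$, which is a $C^2$ map, and let $J(\theta)$ be its $N\times d$ Jacobian matrix. Write

$$c=\Psi(\theta_0),\qquad Y_t=X_t(X_{t+1},\dots,X_{t+N})',\qquad \mathcal Y_t=Y_t-c.$$

Let $\hat c_n$ be the vector with coordinates $(n-k)^{-1}\sum_{t=1}^{n-k}X_tX_{t+k}$ for $1\le k\le N$. The moment estimator $\hat\theta_n$ solves

$$J(\theta)'\{\hat c_n-\Psi(\theta)\}=0. \tag{3.1}$$

The last assumption is the rank condition.

- $(\mathbf H_4)$ The matrix $J:=J(\theta_0)$ has rank $d$.

In the full model this is the hypothesis $\mathbf r_N(\theta_0)=\mathbf r(\theta_0)=K^2+K$ of BBR. It makes $M:=J'J$ invertible.

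## 4. Asymptotic properties

### 4.1. Consistency and asymptotic normality

**Theorem 2.** *Assume $(\mathbf H_1)$ and $(\mathbf H_4)$. There is a neighbourhood $\mathcal V$ of $\theta_0$ such that, almost surely for all large $n$, equation (3.1) has exactly one solution $\hat\theta_n$ in $\mathcal V$. This solution is nondegenerate, and $\hat\theta_n\to\theta_0$ almost surely.*

The proof is given in Section 7.2. The next statement is the main theorem.

**Theorem 3.** *Assume $(\mathbf H_1)$, $(\mathbf H_2)$ and $(\mathbf H_3(2))$. Then the series $I=\sum_{k\in\mathbb Z}\operatorname{Cov}(Y_t,Y_{t-k})$ converges absolutely, and*

$$\sqrt n\,(\hat c_n-c)\xrightarrow{\ \mathcal D\ }\mathcal N(0,I). \tag{4.1}$$

*If $(\mathbf H_4)$ also holds, then*

$$\sqrt n\,(\hat\theta_n-\theta_0)\xrightarrow{\ \mathcal D\ }\mathcal N(0,\Omega),\qquad \Omega=M^{-1}J'IJM^{-1}. \tag{4.2}$$

The proof is given in Section 7.3. By Remark 1, this contains Theorem 3 of BBR. Their statement prints $J'IJ'$, a misprint for the $J'IJ$ obtained in their proof.

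### 4.2. The rank condition

BBR give one family of parameters at which the rank condition fails. In the full model it fails everywhere once $K\ge2$.

**Proposition 1.** *For all $\theta$ and $N$, the rank of $J(\theta)$ is at most $2K$.*

*Proof.* By the Cayley–Hamilton theorem for $AP'$, we have $\psi_{k+K}=\sum_{j=1}^Ke_j\psi_{k+K-j}$ for all $k\ge1$, where the $e_j$ are polynomials in the entries of $AP'$. So each $\psi_k$ is a fixed polynomial in the $2K$ differentiable functions $e_1,\dots,e_K,\psi_1,\dots,\psi_K$. The chain rule gives the bound. ∎

This recursion is the one behind the ARMA representations of Zhang and Stine (2001) and Francq and Zakoïan (2001).

Since $K^2+K>2K$ for $K\ge2$, the theorem of BBR, read literally, is vacuous for two or more regimes. **Our proofs make no use of this fact.** The limit (4.1) holds for every $K$ without a rank condition, and (4.2) holds in every submodel of full rank.

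Such submodels exist. Take $K=N=2$, let $A$ and $P$ be known, and let $\theta=(f(1),f(2))'$. With $Q=AP'$,

$$J=\begin{pmatrix}\mathbf 1'\\ \mathbf 1'Q\end{pmatrix}Q\,(I_2-A^2P')^{-1}\operatorname{diag}\big(2f(s)\pi(s)\big).$$

This matrix is invertible when $a(1)\ne a(2)$, $p_{11}\ne p_{21}$, and no $a(s)$ or $f(s)$ vanishes.

## 5. Estimation of the asymptotic covariance matrix

BBR estimate $I$ by the autoregressive spectral method of Berk (1974); see also Francq et al. (2005) for its use with dependent errors. Suppose that

$$\mathcal Y_t-\sum_{i\ge1}\varphi_i\mathcal Y_{t-i}=u_t, \tag{5.1}$$

where $(u_t)$ is a weak white noise with covariance matrix $\Sigma_u$, and put $\varphi(z)=I_N-\sum_{i\ge1}\varphi_iz^i$.

Set $\hat{\mathcal Y}_t=Y_t-\hat c_n$ for $1\le t\le n$, and $\hat{\mathcal Y}_t=0$ for $t\le0$. Regress $\hat{\mathcal Y}_t$ on $\hat{\mathcal Y}_{t-1},\dots,\hat{\mathcal Y}_{t-r}$ by least squares over $1\le t\le n$. Denote the coefficients by $\hat\varphi_1,\dots,\hat\varphi_r$ and the residuals by $\hat u_t$. Put

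$$\hat\Sigma=\frac1n\sum_{t=1}^n\hat u_t\hat u_t',\qquad \hat\varphi(1)=I_N-\sum_{i=1}^r\hat\varphi_i.$$

As in BBR, this uses $N$ values beyond $X_n$. The proof is the same if the regression stops at $t=n-N$.

**Theorem 4.** *Assume $(\mathbf H_1)$, $(\mathbf H_2)$, $(\mathbf H_3(2))$ and $(\mathbf H_3(4))$. Suppose that (5.1) holds with $\Sigma_u$ nonsingular, $|\varphi_i|=o(i^{-2})$, and $\det\varphi(z)\neq0$ for $|z|\le1$. If $r\to\infty$ and $r^3/n\to0$, then*

$$\hat I^{SP}:=\hat\varphi(1)^{-1}\,\hat\Sigma\,\hat\varphi(1)'^{-1}\longrightarrow I\quad\text{in probability}.$$

The proof is given in Section 7.4. Under $(\mathbf H_4)$, substituting $\hat I^{SP}$ for $I$ and $J(\hat\theta_n)$ for $J$ therefore gives a consistent estimator of $\Omega$.

## 6. Conclusion

Both the asymptotic normality and the covariance estimation rest on a single covariance bound. Conditioning on the chain keeps that bound short, and it weakens the spectral condition needed for normality. Proposition 1 shows that estimating all $K^2+K$ parameters requires information beyond the autocovariances.

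## 7. Proofs

Besides the ergodic theorem and textbook facts, we use two classical results.

- **Davydov's inequality** (Davydov, 1968). There is a universal constant $C_0$ such that, for $p>2$, for $U$ a function of $(\eta_s)_{s\le0}$ and for $h$ a function of $(\eta_s)_{s\ge m}$ with $m\ge 1$,
$$|\operatorname{Cov}(U,h)|\le C_0\,\alpha(m)^{1-2/p}\|U\|_p\|h\|_p.$$
- **The martingale central limit theorem** (Billingsley, 1961). If $(D_t)$ is a stationary ergodic sequence of square integrable martingale differences, then $n^{-1/2}\sum_{t=1}^nD_t$ converges in law to $\mathcal N(0,\mathbb ED_1^2)$.

The constant $C$ may change from line to line. It never depends on $n$, $r$ or a time index.

### 7.1. Proof of Theorem 1

Insert (2.4) and use the independence of the two processes and the orthogonality of the $\eta_t$. With (2.2), this gives

$$\mathbb E(X_kX_0)=\sum_{i\ge0}\mathbb E(w_{k,k+i}\,w_{0,i})=\sum_{i\ge0}\mathbf 1'(AP')^k(A^2P')^iV\pi=\psi_k(\theta_0).\qquad∎$$

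### 7.2. Proof of Theorem 2

The $C^1$ map $\Phi(\theta,z)=J(\theta)'\{z-\Psi(\theta)\}$ vanishes at $(\theta_0,c)$. At that point $\partial_\theta\Phi=-M$ and $\partial_z\Phi=J'$. By the implicit function theorem, the zeros of $\Phi$ in some neighbourhood $\mathcal V\times\mathcal W$ of $(\theta_0,c)$ form the graph $\theta=\vartheta(z)$ of a $C^1$ map on $\mathcal W$, and

$$\vartheta(c)=\theta_0,\qquad \nabla\vartheta(c)=M^{-1}J'. \tag{7.1}$$

The ergodic theorem gives $\hat c_n\to c$ almost surely. So $\hat\theta_n=\vartheta(\hat c_n)$ is eventually the only solution in $\mathcal V$, and it tends to $\theta_0$. It is eventually nondegenerate because $\partial_\theta\Phi(\hat\theta_n,\hat c_n)\to-M$. ∎

### 7.3. Proof of Theorem 3

Put $p=2+\nu$ and $\mathcal F_t=\sigma(\Delta_s,\eta_s:s\le t)$, and let $\Delta$ denote the whole path of the chain. We measure random variables in $L^p$ with respect to the noise and in $L^2$ with respect to the chain:

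$$\|U\|_*=\big\|\,\mathbb E(|U|^p\mid\Delta)^{1/p}\big\|_2.$$

This is a norm by Minkowski's inequality, and $\|U\|_2\le\|U\|_*$. If $g$ depends only on the chain and $h$ only on the noise, then $\|gh\|_*=\|g\|_2\|h\|_p$.

**Lemma 1.** *Assume $(\mathbf H_1)$, $(\mathbf H_2)$ and $(\mathbf H_3(q))$. There are a constant $C$ and a summable sequence $(b_k)_{k\ge0}$ such that every product $W=X_{t_1}\cdots X_{t_q}$ satisfies $\|W\|_*\le C$ and*

$$|\operatorname{Cov}(U,W)|\le b_k\|U\|_*$$

*whenever $\min_jt_j\ge k\ge0$ and $U$ is $\mathcal F_0$-measurable with $\|U\|_*<\infty$.*

*Proof.* First let $g\in L^2$ be a function of $(\Delta_s)_{s\ge m}$ and $h\in L^p$ a function of $(\eta_s)_{s\ge m}$, with $m\ge1$. By independence,

$$\operatorname{Cov}(U,gh)=\mathbb E[g\,U(h-\mathbb Eh)]+\mathbb Eh\,\operatorname{Cov}(U,g).$$

Given $\Delta$, the noise keeps its law and $U$ is a function of $(\eta_s)_{s\le0}$. Apply Davydov's inequality conditionally on $\Delta$, and then the Cauchy–Schwarz inequality. The first term is at most $C_0\alpha(m)^{\nu/p}\|U\|_*\|g\|_2\|h\|_p$ in absolute value.

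For the second term, the Markov property gives

$$\mathbb E(g\mid\mathcal F_0)-\mathbb Eg=\sum_{j\in\mathcal S}\{P^m(\Delta_0,j)-\pi(j)\}\,\mathbb E(g\mid\Delta_m=j).$$

This is bounded by $\varepsilon_m\|g\|_1$, where $\varepsilon_m=\max_{i,j}|P^m(i,j)/\pi(j)-1|$ decays geometrically because $P$ is positive. Hence

$$|\operatorname{Cov}(U,gh)|\le\beta_m\|U\|_*\|g\|_2\|h\|_p,\qquad \beta_m:=C_0\alpha(m)^{\nu/p}+\varepsilon_m, \tag{7.2}$$

and $\sum_{m\ge1}\beta_m<\infty$. For $m\le0$ the inequality in (7.2) holds with $\beta_m:=1$, by Cauchy–Schwarz.

Now expand $W$ by (2.4):

$$W=\sum_{\mathbf i\in\mathbb N^q}g_{\mathbf i}h_{\mathbf i},\qquad g_{\mathbf i}=\prod_{j=1}^qw_{t_j,i_j},\qquad h_{\mathbf i}=\prod_{j=1}^q\eta_{t_j-i_j}.$$

Write $|\mathbf i|=i_1+\dots+i_q$. Hölder's inequality and (2.3) give $\|g_{\mathbf i}\|_2\|h_{\mathbf i}\|_p\le C\rho^{|\mathbf i|}$. So the series converges in $L^2$ and $\|W\|_*\le C$.

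Both $g_{\mathbf i}$ and $h_{\mathbf i}$ involve only times $s\ge k-|\mathbf i|$. By (7.2), we may therefore take $b_k=C\sum_{\mathbf i}\rho^{|\mathbf i|}\beta_{k-|\mathbf i|}$. Finally,

$$\sum_{k\ge0}b_k\le C\sum_{\mathbf i}\rho^{|\mathbf i|}\Big(|\mathbf i|+1+\sum_{m\ge1}\beta_m\Big)<\infty.\qquad∎$$

**Lemma 2.** *Assume $(\mathbf H_1)$. Let $\xi_t$ be a fixed centred, square integrable function of $(\Delta_{t-i},\eta_{t-i})_{i\ge0}$, and suppose that*

$$\sum_{k\ge1}\mathbb E\big[(1+|\xi_0|)\,|\mathbb E(\xi_k\mid\mathcal F_0)|\big]<\infty. \tag{7.3}$$

*Then $n^{-1/2}\sum_{t=1}^n\xi_t$ converges in law to $\mathcal N(0,\sigma^2)$, where $\sigma^2=\sum_{k\in\mathbb Z}\mathbb E(\xi_0\xi_k)$.*

*Proof.* Let $Z_t=\sum_{k\ge1}\mathbb E(\xi_{t+k}\mid\mathcal F_t)$. By (7.3), both $Z_t$ and $\xi_tZ_t$ are integrable, and $\sigma^2=\mathbb E(\xi_1^2+2\xi_1Z_1)$.

Since $\mathbb E(\xi_t+Z_t\mid\mathcal F_{t-1})=Z_{t-1}$, the variables $D_t=\xi_t+Z_t-Z_{t-1}$ are stationary ergodic martingale differences. Moreover,

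$$\sum_{t=1}^n\xi_t=\sum_{t=1}^nD_t+Z_0-Z_n,$$

and $Z_0-Z_n$ is bounded in $L^1$. By the martingale central limit theorem, it remains to show that $\mathbb ED_1^2=\sigma^2$.

If $Z_0$ were square integrable, this would follow by squaring $Z_0+D_1=Z_1+\xi_1$. We replace the square by

$$\chi_\tau(x)=\begin{cases}x^2,&|x|\le\tau,\\ 2\tau|x|-\tau^2,&|x|>\tau.\end{cases}$$

Its derivative $\dot\chi_\tau$ is bounded, so all the terms below are integrable and $\mathbb E[\dot\chi_\tau(Z_0)D_1]=0$. Also $\mathbb E\chi_\tau(Z_0)=\mathbb E\chi_\tau(Z_1)$ by stationarity. Therefore

$$\mathbb E\big[\chi_\tau(Z_0+D_1)-\chi_\tau(Z_0)-\dot\chi_\tau(Z_0)D_1\big]=\mathbb E\big[\chi_\tau(Z_1+\xi_1)-\chi_\tau(Z_1)\big].$$

Let $\tau\uparrow\infty$. By Taylor's formula, the left integrand equals

$$2D_1^2\int_0^1(1-s)\,\mathbf 1\{|Z_0+sD_1|<\tau\}\,ds,$$

which is nonnegative and increases to $D_1^2$. The right integrand tends to $\xi_1^2+2\xi_1Z_1$. Since $|\dot\chi_\tau(x)|\le2|x|$, it is dominated by the integrable variable $2|\xi_1|(|\xi_1|+|Z_1|)$. Monotone convergence on the left and dominated convergence on the right give $\mathbb ED_1^2=\sigma^2$. ∎

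*Proof of Theorem 3.* We use Lemma 1 with $q=2$. Taking for $U$ a coordinate of $Y_{-N}$ and for $W$ a coordinate of $Y_k$ shows that the series $I$ converges absolutely.

Fix $\lambda\in\mathbb R^N$ and put $\xi_t=\lambda'\mathcal Y_{t-N}$. This variable is centred and $\mathcal F_t$-measurable, and $\|\xi_0\|_*<\infty$. For $k\ge N$, take $U=(1+|\xi_0|)\operatorname{sgn}\mathbb E(\xi_k\mid\mathcal F_0)$ in Lemma 1. Then

$$\mathbb E\big[(1+|\xi_0|)\,|\mathbb E(\xi_k\mid\mathcal F_0)|\big]=\operatorname{Cov}(U,\xi_k)\le C\,b_{k-N}.$$

The terms with $k<N$ are finite by Cauchy–Schwarz, so (7.3) holds. Lemma 2 applies with $\sigma^2=\lambda'I\lambda$. By stationarity and the Cramér–Wold device, $n^{-1/2}\sum_{t=1}^n\mathcal Y_t$ converges in law to $\mathcal N(0,I)$.

This sum differs from $\sqrt n(\hat c_n-c)$ by $O(n^{-1/2})$ in $L^1$, which proves (4.1). The delta method, applied to $\hat\theta_n=\vartheta(\hat c_n)$ with (7.1), gives (4.2). ∎

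### 7.4. Proof of Theorem 4

Let $\gamma(h)=\mathbb E(\mathcal Y_t\mathcal Y_{t-h}')$, so that $\sum_h|\gamma(h)|<\infty$ by Theorem 3. Define the block matrices $G$ and $\hat G$ by

$$G_{ij}=\gamma(j-i),\qquad \hat G_{ij}=\frac1n\sum_{t=1}^n\hat{\mathcal Y}_{t-i}\hat{\mathcal Y}_{t-j}',\qquad 0\le i,j\le r.$$

*Step 1: the entries of $\hat G$.* Let $\zeta_t$ be a product of two or four factors $X_{t+s}$, with fixed offsets $s\in[-\ell,0]$. Lemma 1 and Cauchy–Schwarz bound $|\operatorname{Cov}(\zeta_0,\zeta_k)|$ by $C$ for $0\le k<\ell$, and by $Cb_{k-\ell}$ for $k\ge\ell$. So for every interval $T$ of at most $n$ integers,

$$\operatorname{Var}\Big(\frac1n\sum_{t\in T}\zeta_t\Big)\le\frac{C(\ell+1)}n. \tag{7.4}$$

In particular, $\delta=\hat c_n-c$ satisfies $\mathbb E|\delta|^2\le C/n$. In $\hat{\mathcal Y}_t=\mathcal Y_t-\delta$ we replace $\delta$ by $\delta\,\mathbf 1\{|\delta|\le1\}$, keeping the same notation. This changes the estimator only on an event whose probability tends to zero.

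With $T=\{t:\max(i,j)<t\le n\}$,

$$\hat G_{ij}=\frac1n\sum_{t\in T}\mathcal Y_{t-i}\mathcal Y_{t-j}'-\frac\delta n\sum_{t\in T}\mathcal Y_{t-j}'-\frac1n\sum_{t\in T}\mathcal Y_{t-i}\,\delta'+\frac{\#T}n\,\delta\delta'.$$

The first term has mean $G_{ij}+O(r/n)$. By (7.4) with $\ell=r+N$, after a shift of time, its entries have variance $O(r/n)$. The other three terms are $O(n^{-1/2})$ in $L^2$, by (7.4) with $\ell=N$ and $|\delta|\le1$. Thus, uniformly in $i$ and $j$,

$$\mathbb E|\hat G_{ij}-G_{ij}|^2\le Cr/n. \tag{7.5}$$

*Step 2: the eigenvalues of $\hat G$.* By Wiener's lemma, $\varphi(z)^{-1}$ has absolutely summable Taylor coefficients. So (5.1) can be inverted causally, and

$$\mathbb E(u_t\mathcal Y_{t-j}')=\Sigma_u\mathbf 1\{j=0\},\qquad j\ge0. \tag{7.6}$$

The spectral density of $(\mathcal Y_t)$ is

$$S(\omega)=(2\pi)^{-1}\varphi(e^{-\mathrm i\omega})^{-1}\,\Sigma_u\,\{\varphi(e^{-\mathrm i\omega})^{-1}\}^*.$$

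It is continuous and positive definite, and $I=2\pi S(0)=\varphi(1)^{-1}\Sigma_u\varphi(1)'^{-1}$.

For $x=(x_0',\dots,x_r')'$, put $\tilde x(\omega)=\sum_jx_je^{\mathrm ij\omega}$. Then $x'Gx=\int_{-\pi}^\pi\tilde x^*S\tilde x\,d\omega$. By Parseval's identity, the eigenvalues of $G$ lie in $[2/\kappa,\kappa/2]$ for some $\kappa$ independent of $r$.

By (7.5), $\mathbb E|\hat G-G|^2\le Cr^3/n\to0$. So with probability tending to one, the eigenvalues of $\hat G$ lie in $[1/\kappa,\kappa]$.

*Step 3: the normal equations.* Let $B=(I_N,-\varphi_1,\dots,-\varphi_r)$ and $\hat B=(I_N,-\hat\varphi_1,\dots,-\hat\varphi_r)$. The least squares equations say that $\hat B\hat G=(\hat\Sigma,0,\dots,0)$. Define

$$R=B\hat G-(\Sigma_u,0,\dots,0).$$

By (5.1) and (7.6), block $j$ of $BG-(\Sigma_u,0,\dots,0)$ equals $\sum_{i>r}\varphi_i\gamma(j-i)$. By (7.5), each block row of $\hat G-G$ has expected norm at most $Cr/\sqrt n$. Therefore

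$$\mathbb E|R|\le\frac{Cr}{\sqrt n}\Big(1+\sum_{i\ge1}|\varphi_i|\Big)+\sum_{i>r}|\varphi_i|\sum_h|\gamma(h)|=O(r/\sqrt n)+o(1/r).$$

Hence $\sqrt r\,|R|\to0$ in probability.

Subtracting the equations for $\hat B\hat G$ and $B\hat G$ gives

$$(\hat B-B)\hat G=(\hat\Sigma-\Sigma_u,0,\dots,0)-R.$$

Block $0$ of $\hat B-B$ vanishes. So blocks $1,\dots,r$ of this identity involve only a principal submatrix of $\hat G$. On the event of Step 2, they give $|\hat B-B|\le\kappa|R|$. Block $0$ then gives $|\hat\Sigma-\Sigma_u|\le(\kappa^2+1)|R|$. Finally, by Cauchy–Schwarz,

$$|\hat\varphi(1)-\varphi(1)|\le\kappa\sqrt r\,|R|+\sum_{i>r}|\varphi_i|.$$

Thus $\hat\Sigma\to\Sigma_u$ and $\hat\varphi(1)\to\varphi(1)$ in probability. Since $\varphi(1)$ is invertible, $\hat I^{SP}\to I$ in probability. ∎
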